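# A Short Proof of the Rooting Theorem for the Extended Node Packing Polytope

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the rooting theorem of Park, Lee, Park, and Lee. It turns a facet of the polytope of cliques in the neighborhood of a node, called the root, into a facet of the polytope that records both the nodes and the edges of a clique. We prove the theorem by one subtraction: an equation that holds on the rooted face is evaluated at a clique with and without the root. The proof does not compute the dimension of either polytope, construct independent points, or use the signs of the coefficients. It therefore covers the trivial facets as well. The same subtraction shows that rooting preserves the codimension of every face, for any family of node sets that is closed under deleting the root and has a member containing it.

**Key Words:** Clustering, Node Packing, Boolean Quadric Polytope, Facet, Rooting

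## 1. Introduction

When a telecommunication network is divided into clusters, the nodes placed in one cluster must be pairwise compatible. A cluster is then a clique of the compatibility graph. Its value depends on the traffic between its nodes, so the natural model has a variable for every edge as well as for every node. The convex hull of the resulting solutions is called the *extended node packing polytope*.

Park et al. (2000) obtain cutting-planes for this polytope by an operation they call *rooting*. One chooses a node $r$, takes an inequality valid for the cliques among the neighbors of $r$, multiplies it by $x_r$, and replaces each product by an edge variable. Their Proposition 2, which we call the *rooting theorem*, says that nontrivial facets are carried to facets. In this paper we give a shorter proof of that theorem.

The published proof, the only one known to us, is a sketch with four steps. It first shows that both polytopes are full-dimensional. It then uses nontriviality to obtain a positive right-hand side, and hence linearly independent points on the given facet. Next it lifts these points and adds a list of single nodes, single edges, and the origin. The last step, checking that the combined list is affinely independent, is left to the reader.

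Our proof shares with theirs the observation that every clique avoiding $r$ satisfies the rooted inequality with equality. We use it to compare each clique containing $r$ with the same clique without $r$. All terms not involving $r$ cancel, and what remains is an affine function on the neighborhood, to which the hypothesis applies directly. This one comparison replaces the four steps above. We never have to determine the coefficients that cancel.

The ingredients are classical. Multiplying an inequality by a variable and linearizing is due to Adams and Sherali (1986), and the linearized products are the coordinates of the boolean quadric polytope of Padberg (1989). Recognizing a facet by the equations that hold on it is the standard indirect method, see Nemhauser and Wolsey (1988). The difference we take is the derivative of a pseudo-Boolean function, see Boros and Hammer (2002).

Results related to the rooting theorem are known for other polytopes. Faye and Boyer (2003) build facets of the quadratic knapsack polytope by multiplying by a variable. Pironio (2005, Theorem 4) proves a close analogue for Bell polytopes, together with its converse, using a dimension formula and a count of affinely independent points. Our contribution is the short argument and the generality it allows. None of these facet theorems is used in it.

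Section 2 defines the polytopes and recalls the facet criterion. Section 3 proves the rooting theorem and then states an extension, whose proof is in the Appendix. Section 4 contains concluding remarks.

## 2. Formulation

Let $H=(V,F)$ be a finite simple graph. For $K\subseteq V$, define the binary vector $(x^K,y^K)\in\mathbb R^V\times\mathbb R^F$ by

$$x^K_i=1 \iff i\in K, \qquad\qquad y^K_{ij}=1\iff i,j\in K.$$

The extended node packing polytope is

$$P(H)=\operatorname{conv}\{(x^K,y^K)\mid K \text{ is a clique of } H\},$$

where the empty set counts as a clique.

Fix a node $r$, and let $N_r$ be its set of neighbors. Let $NP_r\subseteq\mathbb R^{N_r}$ be the convex hull of the incidence vectors of the cliques contained in $N_r$. This is the node packing polytope of the complement of the subgraph induced by $N_r$.

We identify sets with their vectors. Thus $g(K)$ means $g(x^K,y^K)$ for a function $g$ on $\mathbb R^V\times\mathbb R^F$, and $p(S)$ is the value of a function $p$ on $\mathbb R^{N_r}$ at the incidence vector of $S$. We write $S+r$ for $S\cup\{r\}$.

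We next recall the usual facet criterion, with its justification. Let $X$ be a nonempty finite set of points, and let $f$ be an affine function that is nonnegative on $X$. The face of $\operatorname{conv}X$ defined by $f\ge0$ is $\operatorname{conv}X_0$, where $X_0$ is the set of zeros of $f$ in $X$. Let $Z(f)$ be the vector space of affine functions that vanish on $X_0$, two functions being identified if they agree on $X$. The affine functions on a polytope of dimension $d$ form a space of dimension $d+1$, and $Z(f)$ is the kernel of the surjective map that restricts them to the face. Hence, with $\dim\emptyset=-1$,

$$\dim Z(f)=\dim\operatorname{conv}X-\dim\operatorname{conv}X_0. \tag{2.1}$$

A facet is a face for which this number is one. Since $f\in Z(f)$, we obtain the following statement, which does not assume full dimension.

**Proposition 1.** *An inequality $f\ge0$ valid for $\operatorname{conv}X$ defines a facet if and only if $f$ is not identically zero on $X$ and every affine function vanishing on $X_0$ agrees on $X$ with a scalar multiple of $f$.*

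## 3. Analysis of the Rooted Inequalities

### 3.1. Facets of the Extended Node Packing Polytope

The following is the rooting theorem, without the assumption that the facet is nontrivial.

**Proposition 2.** *If $\pi^Tx\le\pi_0$ defines a facet of $NP_r$, then*

$$\sum_{i\in N_r}\pi_i y_{ir}\le\pi_0x_r \tag{3.1}$$

*defines a facet of $P(H)$.*

**Proof.** Let $p=\pi_0-\pi^Tx$ and $f=\pi_0x_r-\sum_{i\in N_r}\pi_iy_{ir}$ be the two slacks. The cliques containing $r$ are exactly the sets $S+r$ with $S$ a clique in $N_r$, and

$$f(K)=0\ \text{ if } r\notin K,\qquad\qquad f(S+r)=p(S).$$

So $f$, like $p$, is nonnegative and not identically zero on its polytope.

Let $g=c+a^Tx+b^Ty$ vanish at every clique at which $f$ vanishes. In particular, $g$ vanishes at every clique avoiding $r$. Hence, for every clique $S\subseteq N_r$,

$$g(S+r)=g(S+r)-g(S)=a_r+\sum_{i\in S}b_{ir}. \tag{3.2}$$

The right-hand side is an affine function of the incidence vector of $S$. It vanishes whenever $p(S)=0$, because then $f(S+r)=0$. As $p\ge0$ defines a facet, it equals $\lambda p(S)$ for a constant $\lambda$, by Proposition 1. Thus $g=\lambda f$ at the cliques containing $r$, and both sides are zero at all other cliques. By Proposition 1, $f\ge0$ defines a facet. ∎

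For example, let $S\ne\emptyset$ be a maximal set of pairwise nonadjacent nodes in $N_r$. Then $\sum_{i\in S}x_i\le1$ defines a facet of $NP_r$ (Padberg 1973), and rooting gives the packing-star facet $\sum_{i\in S}y_{ir}\le x_r$ of Park et al. (2000). The trivial facets $x_i\ge0$ of $NP_r$ give the facets $y_{ir}\ge0$ of $P(H)$.

### 3.2. Rooting under Other Constraints

The subtraction (3.2) requires only that a feasible set remain feasible when the root is deleted. In particular, single nodes and single edges need not be feasible. Let $\mathcal K$ be a family of subsets of $V$, not necessarily cliques, and define

$$P(\mathcal K)=\operatorname{conv}\{(x^K,y^K)\mid K\in\mathcal K\}.$$

Let $Q_r\subseteq\mathbb R^{N_r}$ be the convex hull of the incidence vectors of the sets $K\cap N_r$ with $r\in K\in\mathcal K$. When $\mathcal K$ is the family of cliques, these two polytopes are $P(H)$ and $NP_r$.

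**Proposition 3.** *Suppose that some member of $\mathcal K$ contains $r$, and that $K\setminus\{r\}\in\mathcal K$ for all $K\in\mathcal K$. If $\pi^Tx\le\pi_0$ is valid for $Q_r$, then (3.1) is valid for $P(\mathcal K)$, and the two faces they define have the same codimension in their respective polytopes. In particular, one is a facet if and only if the other is.*

**Proof.** See Appendix.

As an illustration, let $\mathcal K$ consist of all sets of at most $U$ nodes, where $U$ is an integer with $2\le U\le|N_r|$. Then

$$Q_r=\Big\{x\in[0,1]^{N_r}\ \Big|\ \sum_{i\in N_r}x_i\le U-1\Big\}.$$

The last inequality defines a facet of $Q_r$, since it is the only one tight at the point whose coordinates all equal $(U-1)/|N_r|$. Therefore the star inequality

$$\sum_{i\in N_r}y_{ir}\le(U-1)x_r$$

defines a facet of $P(\mathcal K)$. This recovers a facet that Park et al. (2000) quote from Park et al. (1996).

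## 4. Concluding Remarks

The rooting theorem follows from the fact that deleting the root preserves feasibility, while the resulting change in a quadratic function is affine in the remaining nodes. The same fact gives the converse of the theorem and its version for faces of any dimension.

The deletion property holds under compatibility constraints, upper bounds on the cluster size, knapsack constraints with nonnegative weights, and any combination of these. It can fail under lower bounds on the cluster size or connectivity requirements. We therefore make no claim about facets of the full cluster generation polytope of Park et al. (2000).

## Appendix: Proof of Proposition 3

For an affine function $q=q_0+\sum_{i\in N_r}q_ix_i$, put $\hat q=q_0x_r+\sum_{i\in N_r}q_iy_{ir}$. For $K\in\mathcal K$,

$$\hat q(K)=0\ \text{ if } r\notin K,\qquad\qquad \hat q(K)=q(K\cap N_r)\ \text{ if } r\in K. \tag{A.1}$$

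Let $p=\pi_0-\pi^Tx$. Then $\hat p$ is the slack of (3.1), and validity follows from (A.1). Form $Z(p)$ on $Q_r$ and $Z(\hat p)$ on $P(\mathcal K)$. By (A.1), the map $q\mapsto\hat q$ is a well-defined injective linear map from $Z(p)$ to $Z(\hat p)$.

To see that it is onto, take $g=c+a^Tx+b^Ty$ in $Z(\hat p)$, and put $q=a_r+\sum_{i\in N_r}b_{ir}x_i$. The function $g$ vanishes at the members of $\mathcal K$ avoiding $r$. So, for $r\in K\in\mathcal K$,

$$g(K)=g(K)-g(K\setminus\{r\})=q(K\cap N_r).$$

Hence $g=\hat q$ on $\mathcal K$, and (A.1) shows that $q\in Z(p)$. The two spaces have the same dimension, and (2.1) gives the equality of the codimensions. ∎
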